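# The price of a recurrent generator: minimax next-word error for sigmoid networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sentence generator is often obtained by fitting a recurrent neural network to $n$ sentences of length $T$. For a sigmoid network with $\Lambda$ weights, Dai, Shen and Wong bound the average squared Hellinger error of next-word prediction by a quantity of order $\Lambda T/n$ for long sentences. This article determines how far that bound can be improved. The minimax error is of order $\min(1,\Lambda/n)$, so the factor $T$ can be removed, and no more. Yet no estimator that returns a network from the correctly specified model can remove it: the best such estimator has worst-case error of order $\min(1,\Lambda T/n)$. Both rates are sharp up to factors polylogarithmic in the width and the hidden weight bound. We assume bounded real weights, a sufficiently large width and weight bound, a dictionary at least as large as the width and the number of topics, and a sentence length and logit range that are at least logarithmically large. The second lower bound extends to direct, indirect, and coupled generators of comparable size with bounded weights. For larger Lipschitz recurrent generators it weakens roughly in proportion to their size.

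Keywords: Improper estimation, Minimax lower bounds, Next-word prediction, Recurrent neural networks, Sentence generation.

## 1 Introduction

A longer sentence supplies more words for training, but it also lets a recurrent neural network (RNN) amplify a small change of its weights for longer. The theory of coupled generation [2] records the second effect. It measures error by the squared Hellinger distance between next-word probabilities, averaged over the $T$ positions of a sentence. For a sigmoid RNN with $\Lambda$ weights, Corollary 2 of [2] bounds this error by $\Lambda/n$ times a logarithm whose argument contains $2^T$. The guarantee is thus of order $\Lambda T/n$ for long sentences, although the loss is already an average. This article asks whether the factor $T$ belongs to the proof, to the estimator, or to the problem.

In the literature, length-dependent generalization bounds for RNNs are given in [1], and lower bounds of order $\Lambda T$ on the sample complexity of sequence classification in [8, 4]. These lower bounds concern one output per sequence, which has weight $1/T$ in an average over positions. For autoregressive models, [5] controls the sentence-level error of maximum likelihood by the complexity of the model. Next-word error is bounded from above for Markov chains in [16], with a term depending on mixing, and for transformers in [9]. Error amplification by powers of $T$ is studied in [11, 6], where it comes from misspecification together with restrictions on the algorithm or its running time. In multiclass classification, specially constructed classes require a learner to leave the model [3]. To our knowledge, no separation of this kind has been shown for a correctly specified neural language model.

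Our main result is that the factor $T$ belongs to the *form* of the estimator. Under the conditions of Section 3, every estimator that returns an RNN from the model has worst-case error of order at least $\min(1,\Lambda T/n)$, whatever its loss, regularizer, or running time. A mixture of RNNs attains order $\min(1,\Lambda/n)$, which we show to be minimax. These statements suppress logarithms of the width and the hidden weight bound. For a fixed, sufficiently large architecture with logarithmic output weights and $T=n$, no estimator in the model is uniformly consistent, while the minimax error is of order $1/n$.

The reason is a delay in retrieval. A real weight can store on the order of $T$ bits, but a Lipschitz recursion releases only a few of them per word. In our example, the first part of a sentence determines, by a secret rule, which of several stored passages will follow. The true network knows the rule and starts retrieving the passage early. A fitted network may know all the passages, but without the rule it learns which one is needed only when that passage begins, which is too late. A mixture has no such delay.

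The upper bounds are applications of the classical arguments of [13, 15]. Storing a string in a real weight goes back to [12] and underlies [8], and symbolic computation by sigmoid networks goes back to [7]. The contribution of this article is the two lower bounds, chiefly the retrieval argument.

Section 2 defines the model and the generators. Section 3 states the error bounds. Section 4 constructs the sentence distributions behind the lower bounds. Proofs are collected in the Appendix.

## 2 Methods

Let $\mathcal D$ be a dictionary, and let $\boldsymbol Y$ be a one-hot vector, uniform over $K$ topics. A sentence starts with $X_1=\text{START}$ and continues with $T$ words drawn from the conditional RNN in equation (21) of [2]:

$$
\boldsymbol h_0=\phi(\boldsymbol W^y\boldsymbol y),\qquad \boldsymbol h_t=\phi(\boldsymbol W^x\boldsymbol 1_{[x_t]}+\boldsymbol W^h\boldsymbol h_{t-1}),\qquad p_{\theta}(\cdot|\boldsymbol x_{1:t},\boldsymbol y)=\boldsymbol\sigma(\boldsymbol W^o\boldsymbol h_t). \tag{1}
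$$

Here $\phi(z)=1/(1+e^{-z})$, $\boldsymbol\sigma$ is the softmax, and $\boldsymbol h_t\in\mathbb R^r$. The parameter $\theta$ consists of $\Lambda=r(2|\mathcal D|+r+K)$ weights. The model $\mathcal F$ contains all $p_\theta$ for which the entries of $\boldsymbol W^x,\boldsymbol W^h,\boldsymbol W^y$ lie in $[-B,B]$ and those of $\boldsymbol W^o$ lie in $[-B_o,B_o]$, where $1\le B\le B_o\le BT$.

A *generator* $q$ is any collection of next-word distributions. As in equation (25) of [2], its error is

$$
d^2(p,q)=\frac1T\sum_{t=1}^T\mathbb E_p\,h^2\big(p(\cdot|\boldsymbol X_{1:t},\boldsymbol Y),\,q(\cdot|\boldsymbol X_{1:t},\boldsymbol Y)\big), \tag{2}
$$

where $h^2(\mu,\mu')=\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$. We use $\mathrm{TV}^2\le h^2\le\mathrm{KL}$ throughout.

Given a sample $S$ of $n$ independent labeled sentences and a family $\mathcal G$ of generators, define

$$
R_n(\mathcal G)=\inf_{\widehat p}\ \sup_{p_\theta\in\mathcal F}\ \mathbb E\,d^2(p_\theta,\widehat p),
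$$

where the infimum is over all estimators, possibly randomized, with values in $\mathcal G$. We write $R_n$ when $\mathcal G$ is unrestricted.

**Likelihood generator.** Let $\widehat p^{\rm ml}$ be any maximizer of the likelihood over $\mathcal F$.

**Mixture generator.** Take a finite subset of $\mathcal F$, of minimal size, that approximates every sentence log-likelihood in $\mathcal F$ uniformly within $1/n$. Give it the uniform prior, and let $q_j$ be the posterior predictive distribution of a sentence given its topic after $j$ observations. The generator $\widehat p^{\rm mix}$ consists of the next-word distributions of the progressive mixture $(n+1)^{-1}\sum_{j=0}^nq_j$; see [15].

**Recurrent generators.** For $L\ge8$, call $\mathcal G=\{q_\vartheta\}$ a *$(\Lambda',r',L)$-recurrent family* if

$$
\boldsymbol h_t=\Phi(\vartheta,\boldsymbol h_{t-1};\boldsymbol x_{1:t},\boldsymbol y),\qquad q_\vartheta(\cdot|\boldsymbol x_{1:t},\boldsymbol y)=\Psi(\vartheta,\boldsymbol h_t;\boldsymbol x_{1:t},\boldsymbol y), \tag{3}
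$$

where parameters range over a subset of $[-LT,LT]^{\Lambda'}$ and states over a subset of $[-LT,LT]^{r'}$. With the supremum norm on $(\vartheta,\boldsymbol h)$, we require $\Phi$ to be $L$-Lipschitz into the supremum norm and $\Psi$ to be $LT$-Lipschitz into total variation. The initial state is any function of $(\vartheta,\boldsymbol y)$. The maps $\Phi$ and $\Psi$ are fixed before the data are seen, but may depend arbitrarily on the whole prefix. In particular, they may use any pre-trained embedding.

The model $\mathcal F$ is $(\Lambda,r,8rB)$-recurrent. Indeed, changing all weights and state coordinates by at most $\rho$ changes the arguments of $\phi$ by at most $3rB\rho$ and the logits by at most $2rBT\rho$. The total variation between two softmax vectors is at most the largest difference of their logits.

## 3 Theory

Below, $c_0,c_1,\dots$ are positive absolute constants. The constant $c_0$ is sufficiently large, and the others do not depend on it.

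**Theorem 1** (Upper bounds). *For every $p_\theta\in\mathcal F$,*

$$
\mathbb E\,d^2(p_\theta,\widehat p^{\rm ml})\le c_1\frac{\Lambda T}{n}\Big(\log(8rB)+\frac{\log n}{T}\Big),\qquad
\mathbb E\,d^2(p_\theta,\widehat p^{\rm mix})\le c_1\frac{\Lambda}{n}\Big(\log(8rB)+\frac{\log n}{T}\Big).
$$

The first inequality is a uniform counterpart of the direct-generator bound in Corollary 2 of [2]. The second divides it by $T$. The lower bounds use the following condition.

**Condition A.** $\ \min(r,B)\ge c_0$, $\ \max(r,K)\le|\mathcal D|$, $\ T\ge c_0\log(2n)$, and $\ rB_o\ge c_0\log(nT)$.

The last requirement lets the network assign polynomially small probabilities to words. It can be met with a fixed width and logarithmic output weights, or with fixed weights and a logarithmic width.

**Theorem 2** (Arbitrary generators). *Under Condition A, $R_n\ge c_2\min(1,\Lambda/n)$.*

In the worst case, then, the error does not decrease with the number of words per sentence. The next theorem is the main result.

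**Theorem 3** (Recurrent generators). *Assume Condition A. Let $\mathcal G$ be a $(\Lambda',r',L)$-recurrent family, and let*

$$
M\ge\max\Big(1,\frac{\Lambda'}{\Lambda},\frac{r'}{r}\Big)\log L .
$$

*If $T\ge c_0M\log^2T$, then*

$$
R_n(\mathcal G)\ \ge\ \frac{c_3}{M}\min\Big(1,\frac{\Lambda T}{n\log^2M}\Big). \tag{4}
$$

Taking $\mathcal G=\mathcal F$ in Theorem 3 and using $d^2\le2$, we obtain both rates.

**Corollary 1** (Two minimax rates). *Let $M_0=\log(8rB)$. If Condition A holds and $T\ge c_0M_0\log^2T$, then, up to absolute constants,*

$$
\min\Big(1,\frac\Lambda n\Big)\lesssim R_n\lesssim M_0\min\Big(1,\frac\Lambda n\Big),
$$

$$
\frac{1}{M_0\log^2M_0}\min\Big(1,\frac{\Lambda T}n\Big)\lesssim R_n(\mathcal F)\lesssim M_0\min\Big(1,\frac{\Lambda T}n\Big).
$$

*In particular, fix $r,B\ge c_0$ and $K,|\mathcal D|$ with $\max(r,K)\le|\mathcal D|$, and let $B_o=B\log(nT)$. For all sufficiently large $T$ and all $n$ with $T\ge c_0\log(2n)$,*

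$$
R_n\asymp\frac1n,\qquad R_n(\mathcal F)\asymp\min\Big(1,\frac Tn\Big),
$$

*with constants depending only on $r,B,K,|\mathcal D|$.*

For such a fixed architecture, maximum likelihood is rate-optimal among estimators with values in the model. It is worse than the mixture by a factor of order $\min(n,T)$.

Theorem 3 also covers the three generators of [2]. The direct generator is a network (1). The indirect generator multiplies the next-word probabilities of an unconditional network, which has $\boldsymbol h_0=\boldsymbol0$, by a classifier $\boldsymbol y'\boldsymbol\sigma(\theta_b\mathcal E(\boldsymbol x_{1:t+1}))$ and renormalizes. Here $\mathcal E$ is a fixed embedding. The coupled generator selects one of the two.

**Corollary 2** (Direct, indirect, and coupled generators). *Assume Condition A, with $n$ the total number of labeled, unlabeled, and validation sentences. Suppose that the fitted sigmoid networks have width at most $r$, that $\theta_b$ has at most $\Lambda$ entries, and that all fitted weights and $\|\mathcal E\|_1$ are bounded by $B'\ge1$. Let $M=4\log(8rB')$ and $T\ge c_0M\log^2T$. Then the worst-case error of each of the three generators, however it is trained, is at least the right side of (4). This holds already over distributions for which the direct and indirect models, with width $r$ and weight bounds $B,B_o$, are both correctly specified.*

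For the regularized estimators of [2] with penalty $\lambda\|\cdot\|_2^2$, comparison with the zero parameter bounds every fitted weight by $(\lambda^{-1}\log|\mathcal D|)^{1/2}$. Hence $M$ is only logarithmic unless $\lambda$ is superpolynomially small or the embedding is superpolynomially large.

**Remarks.** Moderate overparametrization does not close the gap. Suppose that Condition A holds, $n\ge\Lambda T$, and a recurrent family satisfies $R_n(\mathcal G)\le Q\Lambda/n$ for some $Q\ge1$. Then either the length condition of Theorem 3 fails or (4) applies. In both cases $M\gtrsim T/(Q\log^2T)$. We do not know whether (4) is attained for intermediate $M$.

The results are worst-case statements about real weights, and the construction uses on the order of $T$ digits per weight. They do not cover a true network restricted to fixed precision or subject to internal noise, which can change the dependence on $T$ [4]. No computational efficiency is claimed for the mixture.

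## 4 Sentences that are hard to generate

Assume Condition A. This section describes two explicit sentence distributions and shows that the network (1) reproduces them almost exactly.

### 4.1 Components

Let $\psi(z)=\phi(z+1)-\phi(z)$. Let $\mathcal N$ be the class of finite linear combinations of functions $\boldsymbol z\mapsto\psi(\boldsymbol\omega'\boldsymbol z+\beta)$. Write $f^t$ for the $t$-th iterate of $f$.

**Lemma 1.** *There are an absolute constant $\epsilon\in(0,1/8]$ and functions in $\mathcal N$ with the following properties.*

*(a) Gates $g_{\rm id},g_\oplus,g_0,g_1$ represent, respectively, the Boolean functions $b$, $\ b\oplus b'$, $\ b\wedge[b'=0]$, and $b\wedge[b'=1]$. If the input of a gate is within $\eta\le\epsilon$ of a Boolean input in supremum norm, its output is within $\eta^2/(2\epsilon)$ of the Boolean output.*

*(b) A map $f:\mathbb R\to\mathbb R$ satisfies $f(0)=0$, and for every binary string $(b_0,\dots,b_T)$ there is a number $z$ with $|f^t(z)-b_t|\le\epsilon$ for $0\le t\le T$. We say that $z$ encodes the string.*

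*(c) For each $z\in[-2,2]$ there is $\beta_z\in[-2,0]$ such that $\chi_z(b)=\alpha_0\{\psi(b+\beta_z)-\psi(\beta_z)\}$ satisfies $\chi_z(0)=0$ and $\chi_z(1)=z$. Here $\alpha_0$ is an absolute constant.*

### 4.2 Two languages

Let $m=\lfloor r/(72c_4)\rfloor$, where $c_4\ge1$ is fixed in the proof of Lemma 2. Let $C$ be the largest multiple of $m$ not exceeding $(|\mathcal D|-1)/18$. Since $\Lambda\le4r|\mathcal D|$,

$$
C\ge|\mathcal D|/72,\qquad m\ge c_5r,\qquad mC\ge c_5\Lambda. \tag{5}
$$

Choose $18C$ words other than START and divide them equally among nine *types*: LOAD, PICK, THIN, XOR, TEST, WAIT, FIRE, SHOW, OUT. Within a type, a word is identified by a *sign* $\xi\in\{0,1\}$ and a *column* $k\in\{1,\dots,C\}$. Its *row* is the $i\in\{1,\dots,m\}$ with $i\equiv k\pmod m$.

In each language, the sentence is independent of the topic, and the types follow a deterministic *schedule*. Every word other than an OUT word is uniform within its type and independent of the past.

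The OUT words are governed by a table $\boldsymbol G$ of *passages* $G_{i,k,a}\in\{0,1\}^w$, for $i\le m$, $k\le C$, $a\le J$. Choose $v^0_{i,k}$, as a function of $\boldsymbol G$ only, to encode the string

$$
0,\ G_{i,k,J},\ G_{i,k,J-1},\ \dots,\ G_{i,k,1},\ 0,\dots,0 .
$$

Fix $\delta\in(0,1]$. To *recite* $G_{i,k,a}$ is to emit $w$ independent OUT words. The $t$-th has a uniform column and, independently, sign 1 with probability $\phi(\delta V_t)$, where

$$
V_t=f^{(J-a)w+t}(v^0_{i,k}),\qquad |V_t-G_{i,k,a}(t)|\le1/8. \tag{6}
$$

**Language I.** Here $J=1$ and $w=T-2$. A FIRE word, with column $k$, is followed by a SHOW word, with row $i$. Then $G_{i,k,1}$ is recited.

**Language II.** Here $J=2^\kappa$. There is a second table $\boldsymbol s$ of *secrets* $s_{i,k,a}=(s_{i,k,a,1},\dots,s_{i,k,a,\kappa})\in(\mathbb F_2^\ell)^\kappa$. With exponents denoting repetition, the schedule is

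$$
\text{LOAD},\ \text{PICK},\ \text{THIN}^\nu,\ (\text{round})^J,\ \text{SHOW},\ \text{OUT}^w,
$$

padded to length $T$ with WAIT words. Each round has exactly $w$ words and equals

$$
(\text{XOR}^\ell,\ \text{TEST})^\kappa,\ \ \text{WAIT}^{\,w-1-\kappa(\ell+1)},\ \ \text{FIRE}.
$$

We require at least $2\log_2T$ WAIT words in a round.

Let $k_0$ be the column of the LOAD word and $i_0$ the row of the PICK word. The sentence is *active* if all THIN signs equal 1, which has probability $2^{-\nu}$. In block $j$ of round $a$, let $\boldsymbol\xi_{a,j}\in\mathbb F_2^\ell$ be the vector of XOR signs. The *parity* of that block is $\langle s_{i_0,k_0,a,j},\boldsymbol\xi_{a,j}\rangle\in\mathbb F_2$ in an active sentence, and 0 otherwise.

A round *succeeds* if each of its $\kappa$ TEST signs equals the parity of its block. Since the TEST signs are uniform, rounds succeed independently with probability $1/J$. Let $A$ be the first successful round, with $A=\infty$ if there is none. Let $k_a$ be the column of the FIRE word in round $a$, and let $i$ be the row of the SHOW word. If $A<\infty$, the sentence recites $G_{i,k_A,A}$. Otherwise its OUT words are independent and uniform.

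### 4.3 Realization by a sigmoid network

**Lemma 2.** *Assume Condition A. For either language $p^*$ and any tables, there is $p_\theta\in\mathcal F$ with $\boldsymbol W^y=\boldsymbol0$ such that*

$$
\mathrm{TV}\big(p_\theta(\cdot|\boldsymbol x_{1:t},\boldsymbol y),\,p^*(\cdot|\boldsymbol x_{1:t})\big)\le(nT)^{-5}
$$

*for every prefix that follows the schedule. The distribution $p_\theta$ is unchanged if $\boldsymbol h_0$ is replaced by $\boldsymbol0$.*

Let $d^2_{\rm TV}$ be (2) with $\mathrm{TV}^2$ in place of $h^2$, and let $\mathbb E^*$ refer to a sample from $p^*$. For every estimator,

$$
\mathbb E\,d^2(p_\theta,\widehat p)\ \ge\ \mathbb E^*d^2_{\rm TV}(p^*,\widehat p)-4(nT)^{-4}. \tag{7}
$$

To see this, use $d^2\ge d^2_{\rm TV}$ and note that $\mathrm{TV}^2\in[0,1]$. Replacing the law of the $n$ training sentences and one test sentence by that of the language costs at most $(n+1)T(nT)^{-5}$. Replacing the next-word probabilities inside the loss then costs at most $2(nT)^{-5}$. It therefore suffices to prove lower bounds for the two languages.

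## Appendix

We write $I$ for mutual information and $\mathrm H$ for Shannon entropy, both in nats. We repeatedly use

$$
\sum_jI(U_j;Z)\le I\big((U_j)_j;Z\big)\quad\text{for independent }U_j, \tag{8}
$$

and its conditional version. The lower bounds are bounds on a Bayes risk, so estimators may be taken to be deterministic. An auxiliary result, Lemma 3, is stated and proved at the end.

**Proof of Lemma 1.** Functions in $\mathcal N$ can take arbitrary values and gradients at finitely many distinct points. We recall the standard argument; see [10]. If this were false, some nonzero linear combination $\mathcal L$ of those evaluations would vanish on every $\psi(\boldsymbol\omega'\boldsymbol z+\beta)$. Differentiating in $\boldsymbol\omega$ at zero gives $\psi^{(j)}(\beta)\mathcal L(P)=0$ for every monomial $P$ of degree $j$ and every $\beta$. As $\psi$ is not a polynomial, $\mathcal L$ vanishes on all polynomials, contradicting Hermite interpolation.

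For (a), prescribe the Boolean values and zero gradients at the Boolean inputs. Taylor's theorem gives the claim for small enough $\epsilon$.

For (b), prescribe $f(0)=0$, $f(-\epsilon)=f(1-\epsilon)=-1$, and $f(\epsilon)=f(1+\epsilon)=2$. The image of each of the intervals $[-\epsilon,\epsilon]$ and $[1-\epsilon,1+\epsilon]$ then contains both of them. Choose $z$ by taking preimages backward from time $T$.

For (c), the identity $\psi(-1-z)=\psi(z)$ shows that $\psi(1+\beta)-\psi(\beta)$ equals $\psi(0)-\psi(1)>0$ at $\beta=-2$, and its negative at $\beta=0$. Take $\alpha_0=2/(\psi(0)-\psi(1))$ and apply the intermediate value theorem. □

**Proof of Lemma 2.** *Step 1: a recursion.* The state $\boldsymbol z$ consists of registers $u_1,\dots,u_m$ and $v_1,\dots,v_m$, three approximate bits $b_1,b_2,b_3$, and $m$ identical copies of a clock $e_\tau$ for each of the nine types $\tau$. Initially $\boldsymbol z=\boldsymbol0$. On reading a word, the default update is

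$$
u_i\leftarrow f(u_i),\quad v_i\leftarrow f(v_i),\quad e_\tau\leftarrow f(e_\tau),\quad b_1\leftarrow0,\quad b_2\leftarrow g_{\rm id}(b_2),\quad b_3\leftarrow g_{\rm id}(b_3).
$$

The table lists the exceptions for a word with sign $\xi$ and column $k$. All right sides use the old state.

| Word | Exceptions to the default |
|---|---|
| START | $b_2,b_3\leftarrow1$, and $e_\tau\leftarrow e^0_\tau$ for all $\tau$ |
| LOAD | $u_i\leftarrow u^0_{i,k}$ for all $i$ |
| PICK | $u_i\leftarrow0$ for $i\not\equiv k\pmod m$ |
| THIN | if $\xi=0$, then $u_i\leftarrow0$ for all $i$ |
| XOR | $b_1\leftarrow g_{\rm id}(b_1)$ if $\xi=0$, and $b_1\leftarrow g_\oplus(b_1,\sum_iu_i)$ if $\xi=1$ |
| TEST | $b_2\leftarrow g_\xi(b_2,b_1)$ |
| FIRE | $v_i\leftarrow f(v_i)+\chi_{v^0_{i,k}}(b_2)$ for all $i$, and $b_2,b_3\leftarrow g_0(b_3,b_2)$ |
| SHOW | $v_i\leftarrow0$ for $i\not\equiv k\pmod m$ |

By Lemma 1(b), choose $e^0_\tau$ so that, after word $t$, the clock $e_\tau$ is within $\epsilon$ of the indicator that word $t+1$ is scheduled to have type $\tau$. Likewise, choose $u^0_{i,k}$ so that the iterate read at each XOR position is within $\epsilon$ of the corresponding bit of $(s_{i,k,a})_{a\le J}$. In Language I take $u^0_{i,k}=0$.

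*Step 2: the recursion is an RNN.* A constant $z\in[-2,2]$ can be written as $\chi_z(1)$. Hence, for an absolute constant $c_4\ge1$, the update of each coordinate on reading $x$ is a sum of at most $c_4$ terms

$$
\iota(x)\,\alpha\,\psi\big(\boldsymbol\omega'\boldsymbol z+\beta(x)\big),\qquad \iota(x)\in\{0,1\},\quad |\alpha|,\ \|\boldsymbol\omega\|_\infty,\ |\beta(x)|\le c_4,
$$

where $\alpha$ and $\boldsymbol\omega$ do not depend on $x$. Such a term equals exactly

$$
\alpha\,\phi\big(\boldsymbol\omega'\boldsymbol z+\beta(x)+\iota(x)\big)-\alpha\,\phi\big(\boldsymbol\omega'\boldsymbol z+\beta(x)\big).
$$

Assign one hidden unit to each of these two sigmoids. Then $\boldsymbol z_t=\boldsymbol U\boldsymbol h_t$ for a matrix $\boldsymbol U$ with at most one nonzero entry, $\pm\alpha$, per column. The rows of $\boldsymbol W^h$ are the vectors $\boldsymbol\omega'\boldsymbol U$, with entries bounded by $c_4^2$. The entries of $\boldsymbol W^x$ are bounded by $c_4+1$. At most $2c_4(11m+3)\le r$ units are used, and the rest receive zero weights. Paired units are equal both in $\boldsymbol h_0=\phi(\boldsymbol0)$ and in $\boldsymbol h_0=\boldsymbol0$, so $\boldsymbol z_0=\boldsymbol0$ in either case.

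*Step 3: behavior on the schedule.* Consider Language II. Because $f(0)=0$, after the THIN words $\sum_iu_i$ equals $u_{i_0}$ in an active sentence and 0 otherwise. By Lemma 1(a) and induction, $b_1,b_2,b_3$ stay within $\epsilon$ of their Boolean counterparts. These are the running parity of the block, the indicator that no earlier round succeeded and all tests so far in this round passed, and the indicator that no earlier round succeeded. The Boolean value of $b_2$ just before the FIRE word of round $a$ is therefore $1\{A=a\}$.

If $\eta$ bounds the error of $b_2$, a WAIT word squares the ratio $\eta/(2\epsilon)$, which starts at most $1/2$. After $2\log_2T$ or more such words the error is at most $2^{-T^2}$. In Language I, $b_2$ equals 1 exactly before the FIRE word.

Let $v_i^*$ follow the same recursion as $v_i$, with the Boolean value of $b_2$ at each FIRE word. The maps $f$ and $\chi_z$ have a common absolute Lipschitz constant $c_6\ge1$. So at all times

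$$
|v_i-v_i^*|\le Tc_6^T2^{-T^2}\le e^{-T},\qquad |v_i|\le2 .
$$

The register $v_i^*$ is zero until the FIRE word of round $A$. It then takes the value $v^0_{i,k_A}$ and is iterated by $f$. After SHOW, all the $v_i$ but the selected one are exactly zero. When the $t$-th OUT word is predicted, the selected register has been iterated $(J-A)w+t$ times. Thus $\sum_iv_i$ is within $e^{-T}$ of $V_t$ in (6), or of zero if $A=\infty$. The same holds in Language I with $A=J=1$.

*Step 4: the output layer.* Let $\Gamma=mB_o/c_4$. Give a word of type $\tau$ and sign $\xi$ the logit

$$
\Gamma e_\tau+1\{\tau=\text{OUT}\}\,\delta\xi\sum_iv_i ,
$$

and give all remaining words the logit 0. Spreading $\Gamma e_\tau$ over the $m$ copies of the clock keeps the entries of $\boldsymbol W^o$ within $B_o$.

Every word of the scheduled type exceeds every other word in logit by at least $3\Gamma/4-4m\ge\Gamma/2$. By (5), an unscheduled word occurs with probability at most $36e^{-\Gamma/2}$. Conditionally on the scheduled type, the next-word distribution is within $e^{-T}$ of $p^*$ in total variation. Condition A gives $36e^{-\Gamma/2}+e^{-T}\le(nT)^{-5}$. □

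**Proof of Theorem 1.** Let $L=8rB$. If $\|\theta-\bar\theta\|_\infty\le\rho$, the hidden states at time $t$ differ by at most $L^t\rho$ and the logits by at most $TL^{T+1}\rho$. The sentence log-likelihoods differ by at most $2T^2L^{T+1}\rho$. Setting this equal to $1/n$ shows that the finite subset in Section 2 has size $N$ with

$$
\log N\lesssim\Lambda(T\log L+\log n).
$$

For the mixture, the chain rule over $n+1$ observations gives

$$
\sum_{j=0}^n\mathbb E\,\mathrm{KL}(p_\theta,q_j)=\mathbb E\log\frac{\prod_{j=1}^{n+1}p_\theta(\boldsymbol X^j|\boldsymbol Y^j)}{N^{-1}\sum_{\bar\theta}\prod_{j=1}^{n+1}p_{\bar\theta}(\boldsymbol X^j|\boldsymbol Y^j)}\le\log N+2,
$$

where KL is taken at the sentence level and averaged over topics. By convexity, $\mathbb E\,\mathrm{KL}(p_\theta,\widehat p^{\rm mix})\le(\log N+2)/(n+1)$. The chain rule over words gives $d^2\le\mathrm{KL}/T$, which proves the second bound.

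For maximum likelihood, let $P_\theta$ be the joint law of topic and sentence, and let $\bar\theta$ be the point of the finite subset approximating the maximizer $\widehat\theta$. The likelihood ratio of $\bar\theta$ to $\theta$ is at least $e^{-1}$. Markov's inequality for square roots of likelihood ratios and a union bound yield

$$
P\big(h^2(P_\theta,P_{\bar\theta})\ge u\big)\le Ne^{1/2-nu/2}.
$$

Since $h^2(P_{\widehat\theta},P_{\bar\theta})\le1/n$, it follows that $\mathbb E\,h^2(P_\theta,P_{\widehat\theta})\lesssim(\log N+1)/n$.

Finally, let $P,Q$ be two joint laws, and let $z=(\boldsymbol x_{1:t},\boldsymbol y)$. By the triangle inequality and data processing,

$$
\big\|\sqrt{P(z)p(x|z)}-\sqrt{P(z)q(x|z)}\big\|_2\le\big\|\sqrt{P(z,x)}-\sqrt{Q(z,x)}\big\|_2+\big\|\sqrt{Q(z)}-\sqrt{P(z)}\big\|_2\le2h(P,Q).
$$

Hence $d^2(p,q)\le4h^2(P,Q)$, which proves the first bound. □

**Proof of Theorem 2.** We first turn predictions into guesses. A next-word distribution $q_t$ *guesses* 1 if it gives the OUT words of sign 1 a total probability above $\phi(\delta/2)$, and guesses 0 otherwise. Since $\phi'\ge1/5$ on $[0,3/4]$, (6) implies that, during a recitation,

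$$
q_t\text{ guesses the current bit of the passage wrongly}\ \Longrightarrow\ \mathrm{TV}(p_t^*,q_t)\ge\delta/20, \tag{9}
$$

where $p_t^*$ is the true next-word distribution.

Use Language I with a uniformly random table $\boldsymbol G$ and $\delta^2=\min(1,mC/n)/100$. By (15) below, given $\boldsymbol G$ the law of a sentence is within divergence $w\delta^2$ of the uniform law on the schedule. Thus $I(\boldsymbol G;S)\le nw\delta^2$.

Let $Z$ consist of $S$ and the topic, FIRE word, and SHOW word of the test sentence. Let $G$ be the passage it recites. Its index $(i,k)$ is uniform and independent of $(\boldsymbol G,S)$, so (8) gives

$$
I(G;Z)\le\frac{I(\boldsymbol G;S)}{mC}\le\frac w{100}.
$$

Since $w\ge100$, Lemma 3 shows that the fraction $F$ of wrong guesses made by $\widehat p$ satisfies $\mathbb E(F-1/2)^2\le0.03$. So $\mathbb EF\ge1/4$. By (9), the Bayes risk under $d^2_{\rm TV}$ is at least $w\delta^2/(1600T)$. This is at least an absolute constant times $1/n$, so the remainder in (7) is absorbed when $c_0$ is large. □

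**Proof of Theorem 3.** *Step 1: parameters.* Use Language II with $\delta=1/10$ and independent, uniformly random tables $\boldsymbol G$ and $\boldsymbol s$. Let $J=2^\kappa$ be the smallest power of two that is at least $400M/c_5$. Since $M\ge\log8$, we have $J\lesssim M$ and $\kappa\lesssim\log M$. Put

$$
w=\lfloor T/(4J)\rfloor,\qquad \ell=\lfloor w/(2\kappa)\rfloor-1 .
$$

The assumption $T\ge c_0M\log^2T$ gives $J\le T$ and

$$
w\ge\max\Big(100,\ \frac T{8J},\ 4\log_2T+2\Big),\qquad J\ell\ge\frac T{32\kappa},\qquad \kappa2^{-\ell}\le\frac1{100}.
$$

Let $\nu\ge0$ be the smallest integer such that

$$
2^{-\nu}\le\frac{mCJ\ell}{400\,n\kappa}. \tag{10}
$$

Then $\nu\le\log_2(800n)$, so the schedule has length $3+\nu+(J+1)w\le T$ before padding. Each round has at least $w/2-1\ge2\log_2T$ WAIT words. By (5),

$$
2^{-\nu}\gtrsim\min\Big(1,\frac{\Lambda T}{n\log^2M}\Big). \tag{11}
$$

In Steps 2–5, we condition on the test sentence being active. Let $\Xi$ consist of its topic and its words before SHOW. Then $\Xi$, the SHOW word, and $(\boldsymbol G,\boldsymbol s,S)$ are independent.

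*Step 2: the sample does not predict which rounds succeed.* Let $\mathcal H=(\boldsymbol G,S,\Xi)$ and $\mu_a=P(\text{round }a\text{ succeeds}\mid\mathcal H)$. We claim that

$$
\sum_{a=1}^J\mathbb E(\mu_a-1/J)_+\le0.06 . \tag{12}
$$

The topics and non-OUT words of the training sample are independent of $(\boldsymbol G,\boldsymbol s)$. Given these and $\boldsymbol G$, the sample depends on $\boldsymbol s$ only through the values of $A$ in its active sentences. Therefore

$$
I(\boldsymbol s;S|\boldsymbol G)\le n2^{-\nu}\log(J+1)\le2\kappa n2^{-\nu}.
$$

Let $\lambda_a$ be the conditional law, given $\mathcal H$, of the vector of $\kappa$ parities in round $a$. Let $\mathrm U$ denote a uniform law. The law $\lambda_a$ does not depend on the TEST signs of the test sentence, and $\mu_a$ is its mass at the vector of TEST signs in round $a$. Averaging over those signs gives

$$
\mathbb E(\mu_a-1/J)_+=J^{-1}\,\mathbb E\,\mathrm{TV}(\lambda_a,\mathrm U).
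$$

Consider any random element $(s_1,\dots,s_\kappa)$ of $(\mathbb F_2^\ell)^\kappa$, with law $Q$. For each $j$, draw independently a uniform ordered basis $(\boldsymbol\xi_j^1,\dots,\boldsymbol\xi_j^\ell)$ of $\mathbb F_2^\ell$. Given the bases, the $\ell$ vectors $(\langle s_j,\boldsymbol\xi_j^t\rangle)_{j\le\kappa}$, $t\le\ell$, are jointly a bijective image of $(s_1,\dots,s_\kappa)$. By subadditivity of entropy, their divergences from uniformity sum to at most $\mathrm{KL}(Q,\mathrm U)$. For each $t$, the $\boldsymbol\xi_j^t$ are independent uniform nonzero vectors. The parities along such vectors thus have expected divergence at most $\mathrm{KL}(Q,\mathrm U)/\ell$ from uniformity.

Apply this with $Q$ the posterior of $s_{i_0,k_0,a}$ given $(\boldsymbol G,S,i_0,k_0)$. Its expected divergence from uniformity is $(mC)^{-1}\sum_{i,k}I(s_{i,k,a};S|\boldsymbol G)$. Some XOR vector in round $a$ is zero with probability at most $\kappa2^{-\ell}$. Pinsker's inequality, Jensen's inequality, (8), and (10) now yield

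$$
\frac1J\sum_a\mathbb E\,\mathrm{TV}(\lambda_a,\mathrm U)\le\kappa2^{-\ell}+\Big(\frac{I(\boldsymbol s;S|\boldsymbol G)}{2mCJ\ell}\Big)^{1/2}\le\frac1{100}+\frac1{20}.
$$

This proves (12).

*Step 3: only leading digits matter during the recitation.* Let $\widehat p=q_{\widehat\vartheta}$, and let $\widehat{\boldsymbol h}$ be its exact state after reading $\Xi$. Put $\rho=1/(400TL^{w+1})$. Partition the parameter and state sets by grids of mesh at most $\rho$, and fix a representative in each nonempty cell. Each coordinate needs at most $801T^2L^{w+2}\le L^{2w}$ intervals. The representatives $\bar\vartheta$ of $\widehat\vartheta$ and $\bar{\boldsymbol h}$ of $\widehat{\boldsymbol h}$ therefore satisfy

$$
\mathrm H(\bar\vartheta)\le2\Lambda'w\log L,\qquad \mathrm H(\bar{\boldsymbol h})\le2r'w\log L .
$$

Let $\bar q$ be the generator obtained by continuing (3) after $\Xi$ from the state $\bar{\boldsymbol h}$ with the parameter $\bar\vartheta$. Every OUT word is predicted after at most $w$ further updates. So, whatever the intervening words, the predictions of $\bar q$ and $\widehat p$ differ in total variation by at most $LT\cdot L^w\rho=1/400$. By (9), during a recitation,

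$$
\bar q_t\text{ guesses wrongly}\ \Longrightarrow\ \mathrm{TV}(p^*_t,\widehat p_t)\ge1/400 . \tag{13}
$$

*Step 4: those digits cannot describe most candidate passages.* Let $i$ be the row of the SHOW word, and put $G^a=G_{i,k_a,a}$. For every $a\le J$, generate a recitation of $G^a$ with fresh randomness. On $\{A=a\}$, use it as the actual continuation of the test sentence. Let $F_a$ be the fraction of bits of $G^a$ that $\bar q$ guesses wrongly when fed this recitation. We claim that

$$
\frac1J\sum_{a=1}^J\mathbb E|F_a-1/2|\le0.18 . \tag{14}
$$

For $\boldsymbol k=(k_1,\dots,k_J)$, let $\boldsymbol G_{\boldsymbol k}=(G_{j,k_a,a})_{j\le m,\,a\le J}$. Add a common shift modulo $C$ to all coordinates of a fixed $\boldsymbol k$. The $C$ resulting arrays are disjoint parts of $\boldsymbol G$. By (8), their mutual informations with $\bar\vartheta$ sum to at most $\mathrm H(\bar\vartheta)$. The vector $\boldsymbol k$ in $\Xi$ is uniform, and $\Xi$ is independent of $(\boldsymbol G,\bar\vartheta)$. Hence $I(\boldsymbol G_{\boldsymbol k};\bar\vartheta|\Xi)\le\mathrm H(\bar\vartheta)/C$, and

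$$
I(\boldsymbol G_{\boldsymbol k};\bar\vartheta,\bar{\boldsymbol h}\mid\Xi)\le\mathrm H(\bar\vartheta)/C+\mathrm H(\bar{\boldsymbol h}).
$$

Let $Z=(\Xi,\text{SHOW word},\bar\vartheta,\bar{\boldsymbol h})$. Each $G^a$ is uniform and independent of the first two components of $Z$. The SHOW word is independent of $(\boldsymbol G,\Xi,\bar\vartheta,\bar{\boldsymbol h})$, and its row is uniform. Applying (8) conditionally on $\Xi$, and then (5),

$$
\frac1{Jw}\sum_aI(G^a;Z)=\frac1{mJw}\sum_{j,a}I(G_{j,k_a,a};\bar\vartheta,\bar{\boldsymbol h}\mid\Xi)\le\frac{2\log L}J\Big(\frac{\Lambda'}{mC}+\frac{r'}m\Big)\le\frac{4M}{c_5J}\le\frac1{100}.
$$

The guesses of $\bar q$ are functions of $Z$ and the preceding OUT words. Lemma 3 gives $J^{-1}\sum_a\mathbb E(F_a-1/2)^2\le0.03$, and (14) follows from the Cauchy–Schwarz inequality.

*Step 5: the passage that is needed is guessed badly.* Let $\pi_a=P(A=a|\mathcal H)$, so that

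$$
\pi_a\le\mu_a\le1/J+(\mu_a-1/J)_+ .
$$

The variable $F_a$ is a function of $\mathcal H$, the SHOW word, and fresh randomness. Given $\mathcal H$, it is therefore independent of $\boldsymbol s$, and hence of $A$. Also $P(A<\infty)\ge1-e^{-1}$ and $|F_a-1/2|\le1/2$. By (12) and (14),

$$
\begin{aligned}
\mathbb E\sum_a1\{A=a\}F_a&=\mathbb E\sum_a\pi_aF_a\ \ge\ \frac12P(A<\infty)-\mathbb E\sum_a\pi_a|F_a-1/2|\\
&\ge\frac{1-e^{-1}}2-\frac1J\sum_a\mathbb E|F_a-1/2|-\frac12\sum_a\mathbb E(\mu_a-1/J)_+\ \ge\ \frac1{10}.
\end{aligned}
$$

Now remove the conditioning on activity. By (13) and (11), the Bayes risk under $d^2_{\rm TV}$ is at least

$$
2^{-\nu}\cdot\frac wT\cdot\frac1{400^2}\cdot\frac1{10}\ \gtrsim\ \frac1M\min\Big(1,\frac{\Lambda T}{n\log^2M}\Big).
$$

The right side is at least $1/(nT)$, so the remainder in (7) is absorbed when $c_0$ is large. This proves (4). □

**Proof of Corollary 2.** The indirect generator adds $\log\{\boldsymbol y'\boldsymbol\sigma(\theta_b\mathcal E(\boldsymbol x_{1:t},x))\}$ to the logit of word $x$. This term is $2B'$-Lipschitz in $\theta_b$, so the generator has the form (3) with $L=8rB'$.

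Concatenate the parameters and states of the direct and indirect generators, and add a parameter in $\{0,1\}$ that selects the output. When two selectors differ, the parameters are at distance at least 1, and the Lipschitz condition on $\Psi$ holds trivially. All three generators thus take values in a $(4\Lambda,2r,8rB')$-recurrent family. Theorem 3 applies, since an estimator may discard labels or set observations aside for validation.

By Lemma 2, the distributions used in its proof are also unconditional networks with $\boldsymbol h_0=\boldsymbol0$. Their topic is uniform and independent of the sentence, so $\theta_b=\boldsymbol0$ is the true classifier at every prefix. □

**Lemma 3.** *Let $G$ be uniform on $\{0,1\}^w$, let $Z$ be a discrete random variable, and let $V_1,\dots,V_w$ satisfy $|V_t-G(t)|\le1/8$. Given $(G,Z,V)$, let $O_1,\dots,O_w$ be independent OUT words, where $O_t$ has a uniform column and an independent sign equal to 1 with probability $\phi(\delta V_t)$. Suppose that $G(t)$ is guessed from $(Z,O_1,\dots,O_{t-1})$, and let $F$ be the fraction of wrong guesses. Then*

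$$
\mathbb E(F-1/2)^2\le\frac{I(G;Z)+1}w+\delta^2 .
$$

**Proof of Lemma 3.** We use a standard change of measure, as in [14]. Bounding divergence by $\chi^2$ gives

$$
\mathrm{KL}\big(\mathrm{Ber}(\phi(\delta V_t)),\mathrm{Ber}(1/2)\big)\le\big(2\phi(\delta V_t)-1\big)^2\le\delta^2 . \tag{15}
$$

Let $P$ be the law of $(G,Z,O)$. Let $Q$ make $G$, $Z$, and $O$ independent, keeping the marginals of $G$ and $Z$ and making $O$ uniform. By the chain rule, convexity, and (15),

$$
\mathrm{KL}(P,Q)\le I(G;Z)+w\delta^2 .
$$

Under $Q$ the guesses are independent of $G$, so $wF$ is binomial with parameters $w$ and $1/2$. With $\zeta$ an independent standard normal variable, Hoeffding's lemma gives

$$
\mathbb E_Q\,e^{w(F-1/2)^2}=\mathbb E\,e^{\sqrt{2w}\,\zeta(F-1/2)}\le\mathbb E\,e^{\zeta^2/4}=\sqrt2 .
$$

The Donsker–Varadhan inequality yields $w\,\mathbb E_P(F-1/2)^2\le\mathrm{KL}(P,Q)+\log\sqrt2$. □
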